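\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}

\title{An elementary proof for the doubly robust goodness-of-fit test of
coarse structural nested mean models with Lipschitz estimating functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference in a coarse structural nested mean model rests on a parametric
form for the treatment effect. Yang and Lok proposed a test of this form,
and showed that their statistic is asymptotically chi-squared when the
form is correct and either the treatment initiation model or an outcome
regression is correct. Their proof uses Donsker classes and the asymptotic
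theory of $Z$-estimators. We give a short proof that needs neither. We
round the estimation error to a grid of points whose norms have a finite
sum, after which Markov's inequality controls the remainder. Besides the
causal assumptions, we require the usual conditions for consistency,
square-integrable estimating functions with a square-integrable local
Lipschitz constant and differentiable means, a nonsingular Jacobian and
limiting variance, and consistent coefficients in the variance estimator.
The only limit theorems for sample means in the proof are the ordinary law
of large numbers and central limit theorem.
\end{abstract}

\section{Introduction}

When treatment is not randomized, the decision to start it typically
responds to covariates that also predict later outcomes. Coarse structural
nested mean models \citep{robins1998,lok2012} allow the effect of starting
treatment to be estimated despite such confounding, provided that the
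parametric form chosen for the effect is right. \citet{yang2015,yang2016}
proposed a test of this form in the tradition of \citet{sargan1958} and
\citet{hansen1982}. They estimate the parameters from one set of equations
and check whether a second set is nearly satisfied at the estimates. Their
main result, Theorem~3 of \citet{yang2015}, gives a chi-squared limit for
the standardized discrepancy when the treatment effect model and at least
one of two nuisance models are correct.

The difficulty is that the estimates depend on the observations over which
the second set of equations is averaged. Three ways of handling this are
well established. For continuously differentiable estimating functions,
one can combine the mean value theorem with a uniform law of large numbers
for the derivatives; see \citet{hansen1982}, \citet{newey1985} and, for
the present models, \citet{lok2021b}. That argument does not cover
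functions that are only Lipschitz. Yang and Lok work with a Lipschitz
condition, deduce that their functions form a Donsker class, and invoke
Lemma~19.24 and the theory of $Z$-estimators in \citet{vaart2000}. Behind
these steps lie an entropy bound, a maximal inequality proved by chaining,
and a functional central limit theorem. The third way, and the closest to
ours, is Lemma~3 of \citet{huber1967}, whose theory was applied to
specification tests by \citet{tauchen1985}. Huber allows even
discontinuous functions. He divides a neighbourhood of the true parameter
into geometrically shrinking cells, stops at a depth depending on the
sample size, bounds the oscillation on each cell, counts the cells, and
treats the central cell separately.

This article proves the theorem under the Lipschitz condition with a
single first-moment bound in place of those arguments. The idea is to
round the estimation error to a fixed relative precision, as in
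floating-point arithmetic. The rounding changes the remainder by a small
multiple of the estimation error. The possible rounded values have
summable norms, so we can afford to add up the remainders at all of them.
The grid does not depend on the sample size, and no estimate of a covering
number is needed. One expansion then yields both the rate of the estimator
and the limit of the test statistic. We also prove the unbiasedness,
consistency and variance statements on which the test depends, so no
result of Yang and Lok is assumed.

Yang and Lok list their regularity conditions, (C1)--(C10), in a
supplement that was not available to us, and we do not claim a
clause-by-clause comparison. Our conditions are stated in full in
Section~\ref{sec:test}. They follow the indications in their main text:
for the estimator, the hypotheses of Theorems~5.9 and~5.21 of
\citet{vaart2000}; for the test function, a Lipschitz condition and a
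differentiable mean; and an invertible variance.
Remark~\ref{rem:variants} shows that the conclusion also holds under two
customary alternatives to our Lipschitz condition.

\section{The testing problem and basic setup}\label{sec:setup}

\subsection{Notation}

We keep the setting of \citet{yang2015}. At month $m$ a patient has
outcome $Y_m$, covariates $L_m$ and treatment indicator $A_m$. An overbar
denotes a history. Treatment starts at month $T$, with $T=\infty$ if it
never does, and $A_m=1(T\le m)$. Thus
$I_m=1(T\ge m)=1(\bar A_{m-1}=\bar 0)$ indicates that treatment can still
be started at month $m$. The data are $n$ independent copies of
$X=(\bar A_K,\bar L_K,\bar Y_{K+1})$. We write $Pf$ for the expectation of
$f(X)$, $P_nf$ for its sample mean, and $|\cdot|$ for the Euclidean norm
and the associated operator norm.

The potential outcomes at month $k$ under initiation at month $m$ and
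under no treatment are $Y_k^{(m)}$ and $Y_k^{(\infty)}$. Throughout, they
are integrable, $Y_k=Y_k^{(T)}$ on $\{T<k\}$, $Y_k=Y_k^{(\infty)}$ on
$\{T\ge k\}$, and there is no unmeasured confounding:
\begin{equation}\label{eq:nuc}
Y_k^{(\infty)}\amalg A_m\mid\bar L_m,\bar A_{m-1}.
\end{equation}
Here and below, $k=12,\ldots,K+1$ and $m=k-12,\ldots,k-1$.

\subsection{The treatment effect model}

Covariates up to the month of initiation are those of an untreated
patient. The model $\gamma^k_{m,\psi}$ is therefore correct, with true
parameter $\psi_0$, if for all $(k,m)$
\begin{equation}\label{eq:model}
E\{Y_k^{(m)}-Y_k^{(\infty)}\mid\bar L_m,T=m\}=\gamma^k_{m,\psi_0}(\bar L_m).
\end{equation}
Removing the modelled effect from the outcome gives
$H_\psi(k)=Y_k-1(T<k)\gamma^k_{T,\psi}(\bar L_T)$, which is needed only
on $\{T\ge k-12\}$.

\subsection{The nuisance models}

The true initiation probability and outcome regression are
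\[
p(m)=\pr(A_m=1\mid\bar L_m,I_m=1),\qquad
\mu_m^k=E\{H_{\psi_0}(k)\mid\bar L_m,I_m=1\}.
\]
Their working models $p_\theta(m)$ and $\mu^k_{m,\lambda}$ are functions
of $\bar L_m$. The finite-dimensional parameter
$\lambda=(\psi_p,\xi,\theta)$ comprises a preliminary value of $\psi$,
the regression parameters and the initiation parameters. It has an
estimating function $J_\lambda$ of the same dimension and a population
value $\lambda_0$ with $PJ_{\lambda_0}=0$. In Yang and Lok's notation, $J$
stacks $G_p$, $J_1$, $J_2$ and $J_{\rm trt}$, and
$\lambda_0=(\psi_0,\xi_0,\theta_0)$.

The null hypothesis $H_0$ is that \eqref{eq:model} holds and that either
$p_{\theta_0}(m)=p(m)$ for all $m$, or $\mu^k_{m,\lambda_0}=\mu^k_m$ for
all $(k,m)$. These equalities are meant almost surely on $\{I_m=1\}$.

\subsection{The estimating equations}

Put $\tau=(\psi,\lambda)\in\mathbb R^d$ and $\tau_0=(\psi_0,\lambda_0)$.
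For vector-valued functions $q^k_{m,\lambda}$, define
\begin{equation}\label{eq:G}
G_\tau[q]=\sum_{k=12}^{K+1}\sum_{m=k-12}^{k-1}
I_m\,q^k_{m,\lambda}(\bar L_m)\{H_\psi(k)-\mu^k_{m,\lambda}\}
\{A_m-p_\theta(m)\}.
\end{equation}
The factor $I_m$ is implicit in \citet{yang2015} and displayed in
\citet{lok2021a}. We take the working regressions and the summands of
\eqref{eq:G} to be integrable at $\tau_0$.

Estimation uses $G^*_\tau=G_\tau[q^{\rm opt}]$, which has the dimension of
$\psi$. Testing uses $\tilde G_\tau=G_\tau[\tilde q]$, which has dimension
$\nu$. The optimality of $q^{\rm opt}$ plays no part in the proof, so we
do not need its formula. Let
\[
U_\tau=\begin{pmatrix}G^*_\tau\\ J_\lambda\end{pmatrix},\qquad
V_\tau=\begin{pmatrix}U_\tau\\ \tilde G_\tau\end{pmatrix},
\]
and let $\hat\tau$ be an estimator that solves $P_nU_{\hat\tau}=0$ with
probability tending to one.

\section{Unbiasedness and asymptotic results for estimating functions}

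The test rests on two results. The first is the known double robustness of
\eqref{eq:G}; see \citet{lok2012} and Theorems~5.3 and~6.5 of
\citet{lok2021a}. We include its proof for completeness. The second
replaces the empirical process theory.

\begin{theorem}[Unbiasedness]\label{thm:mean}
In the setting of Section~\ref{sec:setup}, under $H_0$, every summand of
\eqref{eq:G} has mean zero at $\tau_0$. In particular, $PV_{\tau_0}=0$.
\end{theorem}

\begin{proof}
Splitting according to the month of initiation,
\[
I_m\{H_{\psi_0}(k)-Y_k^{(\infty)}\}
=\sum_{t=m}^{k-1}1(T=t)
\{Y_k^{(t)}-Y_k^{(\infty)}-\gamma^k_{t,\psi_0}(\bar L_t)\}.
\]
By \eqref{eq:model}, the term with index $t$ has mean zero given
$(\bar L_t,\bar A_t)$, and hence given $(\bar L_m,\bar A_m)$. So
$E\{I_mH_{\psi_0}(k)\mid\bar L_m,\bar A_m\}
=I_mE\{Y_k^{(\infty)}\mid\bar L_m,\bar A_m\}$. By \eqref{eq:nuc} this does
not depend on $A_m$, and it therefore equals $I_m\mu^k_m$. Condition a
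summand of \eqref{eq:G} first on $(\bar L_m,\bar A_m)$ and then on
$(\bar L_m,\bar A_{m-1})$. Its mean is
\[
E\big[I_m\,q^k_{m,\lambda_0}(\bar L_m)\,
(\mu^k_m-\mu^k_{m,\lambda_0})\{p(m)-p_{\theta_0}(m)\}\big],
\]
and under $H_0$ one of the two differences vanishes.
\end{proof}

\begin{theorem}[Linearisation]\label{thm:lin}
Let $f_\tau$ be integrable vector-valued functions of $X$, indexed by an
open ball $\mathcal N\subset\mathbb R^d$ centred at $\tau_0$. Suppose that
$|f_\tau-f_{\tau'}|\le M(X)|\tau-\tau'|$ on $\mathcal N$, where
$PM^2<\infty$, and that $\tau\mapsto Pf_\tau$ has derivative $D_f$ at
$\tau_0$. Then, for any random vectors $h_n=o_p(1)$,
\begin{equation}\label{eq:lin}
P_nf_{\tau_0+h_n}=P_nf_{\tau_0}+D_fh_n+o_p(|h_n|+n^{-1/2}).
\end{equation}
\end{theorem}

\begin{proof}
Let $Z_n(h)=(P_n-P)(f_{\tau_0+h}-f_{\tau_0})$. By differentiability of
$Pf_\tau$, it suffices to show that
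\begin{equation}\label{eq:rem}
Z_n(h_n)=o_p(|h_n|+n^{-1/2}).
\end{equation}
Put $c=(PM^2)^{1/2}$ and $M_n=P_nM+PM$, so that $EM_n\le2c$. The formula
for the variance of a sample mean and the Lipschitz condition give
\begin{equation}\label{eq:two}
E|Z_n(h)|\le cn^{-1/2}|h|,\qquad |Z_n(h)-Z_n(g)|\le M_n|h-g|.
\end{equation}

Fix $\epsilon>0$. Take a finite subset $S$ of the closed unit ball such
that every point of that ball is within $\epsilon$ of $S$. Then take
$\delta>0$ smaller than both $\epsilon/\#S$ and the radius of
$\mathcal N$. If $0<|h|\le\delta$, there is an integer $j\ge0$ with
$|h|\le2^{-j}\delta<2|h|$, and hence an $s\in S$ with
$|h-2^{-j}\delta s|\le2\epsilon|h|$. Since also $Z_n(0)=0$, we have,
simultaneously for all $|h|\le\delta$,
\[
|Z_n(h)|\le2\epsilon M_n|h|+W_n,\qquad
W_n=\sum_{j=0}^\infty\sum_{s\in S}|Z_n(2^{-j}\delta s)|.
\]
Summing the first bound in \eqref{eq:two} gives
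$E(n^{1/2}W_n)\le2c\delta\,\#S\le2c\epsilon$. Thus
$2\epsilon M_n+n^{1/2}W_n$ has mean at most $6c\epsilon$. By Markov's
inequality, for every $a>0$,
\[
\pr\{|Z_n(h_n)|>a(|h_n|+n^{-1/2})\}\le\pr(|h_n|>\delta)+6c\epsilon/a.
\]
Letting $n\to\infty$ and then $\epsilon\to0$ proves \eqref{eq:rem}.
\end{proof}

\begin{remark}
The form of the remainder in \eqref{eq:lin} and the use of geometrically
shrinking scales go back to \citet{huber1967}. The simplification is to
bound the remainder by the sum $W_n$ over one fixed infinite grid. The
Donsker property would give the smaller bound $o_p(n^{-1/2})$ in
\eqref{eq:rem}, however slowly $h_n$ tends to zero. The test does not need
that bound, because the estimating equation absorbs a term of order
$o_p(|h_n|)$.
\end{remark}

\section{The goodness-of-fit theorem}\label{sec:test}

We use the following regularity conditions.
\begin{itemize}
\item[(R1)] Over the parameter set, $\sup_\tau|(P_n-P)U_\tau|=o_p(1)$, and
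$\inf_{|\tau-\tau_0|\ge\delta}|PU_\tau|>0$ for every $\delta>0$.
\item[(R2)] $P|V_{\tau_0}|^2<\infty$, and
$|V_\tau-V_{\tau'}|\le M(X)|\tau-\tau'|$ on an open ball $\mathcal N$
centred at $\tau_0$, where $PM^2<\infty$.
\item[(R3)] The maps $\tau\mapsto PU_\tau$ and
$\tau\mapsto P\tilde G_\tau$ have derivatives $D$ and $\tilde D$ at
$\tau_0$, and $D$ is nonsingular.
\item[(R4)] With $B=\tilde DD^{-1}$ and
$\Phi=\tilde G_{\tau_0}-BU_{\tau_0}$, the matrix
$\Sigma=\mathrm{var}(\Phi)$ is nonsingular.
\end{itemize}
Condition (R1) serves only to make $\hat\tau$ consistent, and any other
condition that does so may be used instead.

\begin{theorem}[Goodness-of-fit test]\label{thm:gof}
In the setting of Section~\ref{sec:setup}, suppose that $H_0$ and
{\rm(R1)--(R4)} hold. Let $\hat B$ be $B$ or any consistent estimator of
it, such as those in Remark~\ref{rem:B}. Let $\hat\Sigma$ be the sample
variance of $\hat\Phi=\tilde G_{\hat\tau}-\hat BU_{\hat\tau}$. Then
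\begin{equation}\label{eq:rep}
n^{1/2}P_n\tilde G_{\hat\tau}=n^{1/2}P_n\Phi+o_p(1),
\end{equation}
$\hat\Sigma\to\Sigma$ in probability, and
\[
GOF=n(P_n\tilde G_{\hat\tau})^\top\hat\Sigma^{-1}P_n\tilde G_{\hat\tau}
\to\chi^2(\nu)
\]
in distribution.
\end{theorem}

\begin{proof}
Let $h_n=\hat\tau-\tau_0$ and $r_n=|h_n|+n^{-1/2}$. At a zero of
$P_nU_\tau$, the value of $|PU_\tau|$ is at most
$\sup_\tau|(P_n-P)U_\tau|$. Hence (R1) gives $h_n=o_p(1)$, and
Theorem~\ref{thm:lin} applied to $V_\tau$ yields
\begin{align}
0&=P_nU_{\tau_0}+Dh_n+o_p(r_n),\label{eq:U}\\
P_n\tilde G_{\hat\tau}&=P_n\tilde G_{\tau_0}+\tilde Dh_n+o_p(r_n).
\label{eq:Gt}
\end{align}
By Theorem~\ref{thm:mean} and (R2), $V_{\tau_0}$ has mean zero and finite
variance. Thus $P_nU_{\tau_0}=O_p(n^{-1/2})$, and solving \eqref{eq:U} for
$h_n$ gives $r_n\le O_p(n^{-1/2})+o_p(1)r_n$. The last coefficient is
below $1/2$ with probability tending to one, so $r_n=O_p(n^{-1/2})$.
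Subtracting $B$ times \eqref{eq:U} from \eqref{eq:Gt} cancels $h_n$ and
proves \eqref{eq:rep}. By the central limit theorem,
$n^{1/2}P_n\tilde G_{\hat\tau}\to N(0,\Sigma)$ in distribution.

For the variance, (R2) gives
$P_n|V_{\hat\tau}-V_{\tau_0}|^2\le|h_n|^2P_nM^2$ when
$\hat\tau\in\mathcal N$, so
\begin{equation}\label{eq:L2}
P_n|V_{\hat\tau}-V_{\tau_0}|^2=o_p(1).
\end{equation}
Since
\[
|\hat\Phi-\Phi|\le(1+|\hat B|)\,|V_{\hat\tau}-V_{\tau_0}|
+|\hat B-B|\,|U_{\tau_0}|,
\]
it follows that $P_n|\hat\Phi-\Phi|^2=o_p(1)$. By the Cauchy--Schwarz
inequality, the first and second sample moments of $\hat\Phi$ differ from
those of $\Phi$ by $o_p(1)$. The law of large numbers now gives
$\hat\Sigma\to\Sigma$ in probability. By (R4), $\hat\Sigma$ is invertible
with probability tending to one, and Slutsky's lemma gives the chi-squared
limit.
\end{proof}

This completes the proof of the main result. The remarks below concern its
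interpretation and its hypotheses.

\begin{remark}[Relation to the original statement]
Yang and Lok describe their function $\Phi$ as the asymptotic linear
representation of $\tilde G_{\hat\tau}$, so it coincides with ours.
Indeed, if two centred square-integrable functions satisfy \eqref{eq:rep},
the central limit theorem forces their difference to have variance zero.
The consistency and asymptotic normality in their Theorems~1 and~2 are
by-products of the proof, since \eqref{eq:U} gives
$h_n=-D^{-1}P_nU_{\tau_0}+o_p(n^{-1/2})$. The passage from \eqref{eq:U} to
the rate is standard \citep[Theorem~5.21]{vaart2000}, as is the
elimination of $h_n$ \citep{newey1985,tauchen1985}. Condition (R4) is
implicit in their inversion of the variance. It does not follow from
$\tilde q\ne q^{\rm opt}$ alone, since $\tilde q=2q^{\rm opt}$ gives
$\Phi=0$.
\end{remark}

\begin{remark}[Estimating $B$]\label{rem:B}
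It suffices to estimate $D_V$, the matrix that stacks $D$ and $\tilde D$.
This can be done with no further assumption. Let $e_j$ be the $j$th unit
vector. Applying \eqref{eq:lin} at $h_n+n^{-1/2}e_j$ and at $h_n$, and
subtracting, gives
\[
n^{1/2}P_n(V_{\hat\tau+n^{-1/2}e_j}-V_{\hat\tau})=D_Ve_j+o_p(1).
\]

If $V_\tau$ has a continuous derivative $\dot V_\tau$ on $\mathcal N$, the
usual plug-in estimator is consistent too. In that case
$|\dot V_\tau|\le M$, and dominated convergence gives both
$P\dot V_{\tau_0}=D_V$ and $P\omega_\delta\to0$ as $\delta\to0$, where
$\omega_\delta=\sup_{|h|\le\delta}|\dot V_{\tau_0+h}-\dot V_{\tau_0}|$. On
$\{|h_n|\le\delta\}$ we have
$|P_n\dot V_{\hat\tau}-P_n\dot V_{\tau_0}|\le P_n\omega_\delta$. Markov's
inequality and the law of large numbers then give
$P_n\dot V_{\hat\tau}\to D_V$ in probability. The same bound with $P$ in
place of $P_n$ covers the population derivative evaluated at $\hat\tau$.
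\end{remark}

\begin{remark}[Other regularity conditions]\label{rem:variants}
The Lipschitz part of (R2) enters the proof only through \eqref{eq:rem}
and \eqref{eq:L2}, which can be checked one coordinate at a time. For any
coordinate $f_\tau$ of $V_\tau$, it may be replaced by either of the
following conditions.

(i) The Lipschitz constant satisfies only $PM<\infty$, and
$P\sup_{\tau\in\mathcal N}f_\tau^2<\infty$. This includes the classical
case of a continuously differentiable function with a square-integrable
envelope and an integrably dominated derivative. Split $f_\tau$ into
$f_\tau1(M\le b)$ and $f_\tau1(M>b)$. The proof of \eqref{eq:rem} applies
to the first part. The second contributes at most $|h_n|$ times
$(P_n+P)\{M1(M>b)\}$, whose mean does not depend on $n$ and tends to zero
as $b\to\infty$. This proves \eqref{eq:rem}. For \eqref{eq:L2}, use
dominated convergence and Markov's inequality as in Remark~\ref{rem:B},
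with $\omega_\delta=\sup_{|h|\le\delta}(f_{\tau_0+h}-f_{\tau_0})^2$.

(ii) The class $\{f_\tau:\tau\in\mathcal N\}$ is assumed outright to be
Donsker, and $P(f_\tau-f_{\tau_0})^2\to0$ as $\tau\to\tau_0$. Then
\eqref{eq:rem} follows from the asymptotic equicontinuity contained in
that assumption. The squares of a Donsker class with uniformly bounded
means satisfy a uniform law of large numbers in probability
\citep[Lemma~2.10.14]{vaart1996}. Applying this to
$\{f_\tau-f_{\tau_0}\}$ on a small ball gives \eqref{eq:L2}. This citation
is needed only for variant (ii).
\end{remark}

\section{Extension of the proof to censored data}

The same argument covers the inverse-probability-weighted test of
\citet[Section~5]{yang2015}. Let $C_j=0$ mean that the patient is still
followed at month $j$, with $C_0=0$, and let $X$ be the record that would
be seen without censoring. Assume that censoring is at random, that its
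model is correct, and that follow-up has positive probability:
\[
\pr(C_j=0\mid X,\bar C_{j-1}=\bar0)
=\pi_{j,\eta_0}(\bar L_{j-1},\bar A_{j-1})>0\qquad(j=1,\ldots,K+1).
\]
Multiply the $(k,m)$ summand of \eqref{eq:G} by
$w^k_{m,\eta}=1(\bar C_k=\bar0)/\prod_{j=m+1}^k\pi_{j,\eta}$. Append
$\eta$ to $\lambda$, and let $J_\lambda$ be an estimating function of the
observed data with mean zero at the enlarged $\lambda_0$.

We have $E(w^k_{m,\eta_0}\mid X)=\prod_{j=1}^m\pi_{j,\eta_0}$. On
$\{I_m=1\}$ this is a function of $\bar L_m$ bounded by one, so it can be
absorbed into $q^k_{m,\lambda_0}$. By Theorem~\ref{thm:mean}, each
weighted summand has mean zero under $H_0$. The proof of
Theorem~\ref{thm:gof} uses the causal model only through these zero means.
Its conclusion therefore holds for the weighted statistic, provided that
the weighted functions satisfy (R1)--(R4) and $\hat B$ is consistent.

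\section{Discussion}

The proof separates the causal and the analytic parts of the problem.
Double robustness appears once, as a product of two model errors in
Theorem~\ref{thm:mean}, and the rest of the argument does not depend on
which error vanishes. The dependence between the estimator and the sample
is handled by the rounding in Theorem~\ref{thm:lin}, which makes no use of
the form of the estimating functions. The proof of Theorem~\ref{thm:gof}
thus applies to any unbiased estimating functions that satisfy (R1)--(R4).

The rounding argument does rely on a finite-dimensional parameter, to
obtain the finite set $S$, and on Lipschitz dependence on that parameter.
It is not a substitute for Huber's lemma when the estimating functions are
discontinuous, or for empirical process methods when nuisance functions
are estimated nonparametrically.

\end{document}
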